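# Smaller critical values for the subset likelihood ratio test in linear instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Kleibergen's (2015, 2021) conditional critical values for the subset likelihood ratio statistic can be lowered at almost every sample point without loss of size control, however weak the instruments are. The reductions are explicit and use characteristic roots that the original test ignores. With two included endogenous variables, the result holds at every significance level, so it also proves that the original conditional p-value is valid over its whole range. With any number of included endogenous variables, it holds at every level below 15%. The new tests are strictly more powerful than the original one and retain its efficiency under strong identification. The bounds are exact in finite samples for normal errors with a known covariance matrix, and hold uniformly in large samples for iid homoskedastic errors.

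## 1 Introduction

In the linear instrumental variables (IV) regression model with a single endogenous regressor, Moreira's (2003) conditional likelihood ratio (LR) test has exact size and is nearly optimal, see Andrews et al. (2006). With several endogenous regressors, a test on one coefficient must also allow for weak identification of the others. The subset Anderson-Rubin (AR) test does so, see Guggenberger et al. (2012), but it is inefficient in overidentified models. Kleibergen (2015, 2021) therefore combines the subset LR statistic with Moreira's critical value function, evaluated at a conditioning statistic formed from the two smallest characteristic roots. His main result is that this test is size correct, and efficient when the untested coefficients are strongly identified.

The size argument in Kleibergen (2015, Theorems 6 and 8) treats two endogenous regressors. It uses expansions, supported by simulations at the 5% level, to argue that two approximation errors are small. The simulations also show that the test is conservative under weak identification. This raises two questions: does an exact inequality hold at every level, and can the unused size be turned into power?

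We construct two tests that reject whenever Kleibergen's test does, and on a further set of positive probability.

- With two endogenous regressors, the subset LR statistic can be multiplied by an explicit factor larger than one. The test has size $\alpha$ for every $\alpha\in(0,1)$ (Theorem 3).
- With any number of endogenous regressors, the conditioning statistic can be inflated using all remaining roots. The test has size $\alpha$ for every $\alpha<0.15$ (Theorem 4).

The proofs do not use Kleibergen's size result. For three or more endogenous regressors, we do not settle the case of levels above 0.15.

The closest improvement of this kind concerns the subset AR test. Guggenberger et al. (2019) lower its critical value using the largest root, and Hoekstra and Windmeijer (2026) use the second smallest root. Both verify size numerically for selected levels and degrees of freedom. We take from them the idea of letting a further root measure conservativeness. For tests on all coefficients, Hillier (2009) and Londschien (2025) condition the LR statistic on all eigenvalues. Londschien and Bühlmann (2024) propose a subset score test.

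Section 2 defines the tests. Section 3 gives the conditional distribution that we work with and treats two endogenous regressors. Section 4 allows for more of them, Section 5 covers iid errors with an unknown covariance matrix, and Section 6 concludes. Proofs are in the Appendix.

We write $P_A=A(A'A)^{-1}A'$, $M_A=I-P_A$ and $a_+=\max(a,0)$. For a vector, $|x|$ is the Euclidean norm. The variables $Q_1\sim\chi^2(1)$ and $Q_d\sim\chi^2(d)$ are independent, also when $d=1$.

## 2 Subset LR tests in the linear IV regression model

The model is
$$
y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W .
$$
Here $X$ is $n\times1$, $W$ is $n\times(m-1)$ with $m\ge2$, and $Z$ is $n\times k$. The degree of overidentification is $d=k-m\ge1$. Until Section 5, $Z$ is fixed with full column rank, and the rows of the reduced form errors of $(y,X,W)$ are iid $N(0,\Omega)$ with $\Omega$ known and positive definite. We test $H_0:\beta=\beta_0$ against $\beta\ne\beta_0$.

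**Definition 1.** Let $\Omega(\beta_0)$ be the reduced form covariance matrix of $(y-X\beta_0,W)$. Let $\mu_1\le\dots\le\mu_{m+1}$ and $\lambda_1\le\dots\le\lambda_m$ be the roots of
$$
\det\big(\mu\Omega-(y,X,W)'P_Z(y,X,W)\big)=0,
$$
$$
\det\big(\lambda\Omega(\beta_0)-(y-X\beta_0,W)'P_Z(y-X\beta_0,W)\big)=0 .
$$
The subset LR statistic and Kleibergen's conditioning statistic are
$$
\mathrm{LR}=\lambda_1-\mu_1,\qquad \hat r=\mu_1+\mu_2-\lambda_1=\mu_2-\mathrm{LR}.
$$

Moreira's critical value $c_\alpha(r)$ is the $1-\alpha$ quantile of
$$
\tfrac12\Big[Q_1+Q_d-r+\sqrt{(Q_1+Q_d+r)^2-4rQ_d}\Big].
$$
This variable is the positive root in $c$ of $c(c+r)=Q_1(c+r)+Q_dc$. Its tail probability at $c$ is therefore $G(c,c+r)$, where
$$
G(c,v)=P(Q_1/c+Q_d/v>1).
$$
Put $C(v)=\inf\{c:G(c,v)\le\alpha\}$, with $\inf\emptyset=\infty$. As in Mikusheva (2010), the rejection rule can be expressed through $\mu_2$. Kleibergen's test rejects when
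$$
\mathrm{LR}>c_\alpha(\hat r)\iff G(\mathrm{LR},\mu_2)<\alpha\iff \mathrm{LR}>C(\mu_2). \tag{1}
$$
We write $\bar c=c_\alpha(0)$ for the $1-\alpha$ quantile of $\chi^2(d+1)$.

**Definition 2.** Test A, for $m=2$, rejects when
$$
(1+\hat a)\,\mathrm{LR}>C(\mu_2),\qquad \hat a=\frac1{\max(\lambda_2,\bar c)+(\bar c+1)/2}. \tag{2}
$$
Test B, for $m\ge2$ and $\alpha<0.15$, rejects when
$$
\mathrm{LR}>\max\big\{c_\alpha((1+\hat h)\hat r),\ c_{0.15}(\hat r),\ \bar c-\hat r\big\},\qquad \hat h=\sum_{j=3}^{m+1}\frac1{\mu_j+1/2}. \tag{3}
$$

Both tests need only the roots and Moreira's critical value function. For example, with $k=3$, $\alpha=0.05$ and $\lambda_2=10$, Test A multiplies the statistic by 1.074. In (3), each of the three terms is strictly below $c_\alpha(\hat r)$ when $\hat r>0$, which holds almost surely. The first term is the actual reduction and the other two limit its extent.

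## 3 Two included endogenous variables

We establish the size of Test A in three steps:

1. We condition on the smallest root and bound LR by the square of a linear form.
2. We show that one direction of this linear form is least favorable, although the critical value is random.
3. We bound the rejection probability for that direction.

The first step applies to every $m$.

### 3.1 Conditional distribution given the smallest root

Under $H_0$, orthonormalize the columns of $(\varepsilon,W,X)$, in this order, with respect to their error covariance matrix. Premultiplying by $(Z'Z)^{-1/2}Z'$ gives a $k\times(m+1)$ matrix $(\xi,\Theta)$ with $\Theta=(\Theta_W,\Theta_X)$. As in Kleibergen (2015):

- $\xi\sim N(0,I_k)$ is independent of $\Theta$;
- the $\mu_j$ are the eigenvalues of $(\xi,\Theta)'(\xi,\Theta)$;
- the $\lambda_j$ are the eigenvalues of $(\xi,\Theta_W)'(\xi,\Theta_W)$.

We condition on $\Theta$ throughout and denote the eigenvalues of $\Theta'\Theta$ by $0<s_1\le\dots\le s_m$. For $x\in\mathbb R^m$ define
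$$
u_0=1+\sum_{i=1}^m\frac{x_i^2}{s_i},\qquad u_1=1+\sum_{i=1}^m\frac{x_i^2}{s_i-\mu_1},\qquad U=u_1u_0^{d/2-1}.
$$

**Theorem 1.** Under $H_0$, $0<\mu_1<s_1$ almost surely. There are a random vector $x\in\mathbb R^m$ and a unit vector $e$, which depends only on $(\Theta,\mu_1)$, such that the following holds with $t=e'x$.

a. The variables $\psi_i=x_i(1-\mu_1/s_i)^{1/2}$ and $q=\mu_1u_0$ are independent, with $\psi_i\sim N(0,1)$ and $q\sim\chi^2(d)$.

b. Given $\mu_1$, the density of $x$ is proportional to $Ue^{-|x|^2/2}$.

c. $\mathrm{LR}\le t^2$, $\ \mu_2\le\min(s_2,\ s_1+x_1^2)$, and $\mu_{j+1}\ge s_j$ for all $j$.

d. If $m=2$, then $\lambda_2\ge|\Theta_W|^2$, and for every $K\ge|\Theta_W|^2$,
$$
\mathrm{LR}\le K,\qquad \mathrm{LR}\,\Big(1+\frac{|x|^2-t^2}{K}\Big)\le t^2 .
$$

**Proof.** See the Appendix. ■

Part d identifies the slack that Test A uses.

### 3.2 A bound that is free of the tested direction

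Let $m=2$ and define
$$
K=\max(|\Theta_W|^2,\bar c),\qquad a=\frac1{K+(\bar c+1)/2},\qquad \tau=\frac{1+\psi_2^2/K}{1+a},\qquad N=s_1u_0 .
$$
By Theorem 1, $\hat a\le a$ and $\mu_2\le N$.

**Theorem 2.** Under $H_0$, for $m=2$ and every $\alpha\in(0,1)$,
$$
P(\text{Test A rejects}\mid\Theta)\le P\big(x_1^2>\tau C(N)\mid\Theta\big).
$$

**Proof.** See the Appendix. ■

The comparison is made on each circle on which $\mu_1$ and $|x|$ are constant. Towards the first axis the critical value falls, so the acceptance region narrows, but the weight $U$ rises. Lemma 1 shows that the weight rises at least as fast as the region narrows. Lemma 3 shows that this property, together with convexity of the critical value, makes $e=(1,0)'$ least favorable.

### 3.3 Size at every level

**Theorem 3.** Let $m=2$, $k\ge3$ and $\alpha\in(0,1)$. Under $H_0$, $P(\text{Test A rejects}\mid\Theta)\le\alpha$ for every $\Theta$ of full column rank. The size of Test A equals $\alpha$.

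**Proof.** See the Appendix. ■

**Corollary 1.** For $m=2$, Kleibergen's conditional p-value is valid over its whole range: under $H_0$, $P(G(\mathrm{LR},\mu_2)\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$ and every value of the nuisance parameters.

This follows from (1) and (2) by applying Theorem 3 at levels that decrease to $\alpha$.

## 4 Any number of included endogenous variables

For $m>2$, the plane spanned by $e$ and the first axis no longer separates from the remaining coordinates, so the proof of Theorem 2 does not carry over. We instead integrate those coordinates out. This requires a log-concavity property and a tail inequality for normal quadratic forms, which together restrict the level.

**Theorem 4.** Let $k>m\ge2$ and $0<\alpha<0.15$. Under $H_0$, $P(\text{Test B rejects}\mid\Theta)\le\alpha$ for every $\Theta$ of full column rank. The size of Test B equals $\alpha$. The same is true with 0.151 in place of 0.15 in (3).

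**Proof.** See the Appendix. ■

**Corollary 2.** Under the conditions of Theorems 3 and 4 respectively, Tests A and B have strictly higher power than test (1) at every alternative, and their confidence sets are contained in that of test (1). Test (1) is therefore inadmissible among level $\alpha$ tests in both settings.

Only strictness needs an argument. Scale any data with $\mathrm{LR}>0$ and $\mu_1>0$ so that $G(\mathrm{LR},\mu_2)=\alpha$. The new tests reject there. After a slightly smaller scaling they still reject, while $G(\mathrm{LR},\mu_2)>\alpha$. The rejection regions thus differ on a nonempty open set, which has positive probability at every parameter value.

When $\gamma$ is strongly identified, $\mu_3\ge\lambda_2\to\infty$, so $\hat a$ and $\hat h$ vanish. The critical values of the three tests then merge, and the new tests share the efficiency of test (1).

## 5 Homoskedastic iid errors

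We now replace $\Omega$ in Definition 1 by $\hat\Omega=(y,X,W)'M_Z(y,X,W)/(n-k)$. Let $Z_i$ and $V_i$ be the instruments and the $m+1$ reduced form errors of observation $i$.

**Assumption 1.** The $(Z_i,V_i)$ are iid, $Q_Z=E(Z_iZ_i')$ and $\Omega=E(V_iV_i')$ are positive definite, $E(Z_iV_i')=0$, and $E(V_iV_i'\otimes Z_iZ_i')=\Omega\otimes Q_Z$. For some fixed $\delta>0$, the moments of order $2+\delta$ of $Q_Z^{-1/2}Z_i$, of $\Omega^{-1/2}V_i$ and of their Kronecker product are bounded by a fixed constant.

There is no restriction on $\gamma$, $\Pi_X$ or $\Pi_W$.

**Theorem 5.** Fix $k$, $m$ and $\alpha$ as in Theorem 3 for Test A, or as in Theorem 4 for Test B. The supremum of the rejection probability over all null distributions that satisfy Assumption 1 converges to $\alpha$ as $n\to\infty$.

**Proof.** See the Appendix. ■

## 6 Conclusions

Moreira's critical values are larger than the subset LR statistic requires. The remaining characteristic roots give explicit reductions that preserve size and raise power at every alternative. With two included endogenous variables, this holds at every level. With more of them, it holds at levels below 15%, and size control above 15% remains open, also for the original test. We do not claim that the reductions are the largest possible.

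## Appendix

We use three published results.

- **Prékopa (1973).** Integrating a log-concave function over some of its arguments gives a log-concave function.
- **Anderson (1955).** Let $E$ be convex and symmetric about the origin. Let $J\ge0$ be even and integrable, with convex upper level sets. Then $\int_{E+\sigma f}J$ is nonincreasing in $\sigma\ge0$ for every vector $f$.
- **Székely and Bakirov (2003).** Let $z_1,z_2$ be independent $N(0,1)$, and let $a_1,a_2\ge0$ sum to one. Then $P(a_1z_1^2+a_2z_2^2>c)\le P(z_1^2>c)$ for all $c\ge1.54$.

Let $v_*$ be the $1-\alpha$ quantile of $\chi^2(d)$. We have $C(v)=\infty$ for $v\le v_*$. On $(v_*,\infty)$, $C$ is continuously differentiable and decreases strictly from $\infty$ to the $1-\alpha$ quantile of $\chi^2(1)$, with $C(\bar c)=\bar c$. Since $c_\alpha(r)=C(c_\alpha(r)+r)$, the function $c_\alpha(r)$ is strictly decreasing and $c_\alpha(r)+r$ is strictly increasing. Put $p(v)=-vC'(v)/C(v)$.

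**Lemma 1.**

a. $\log C$ is convex in $\log v$. Hence $p$ is nonincreasing, and $\log C$, $C$ and $c_\alpha$ are convex.

b. $0<p(v)\le d+(C(v)-v)_+$.

c. $G(\tau C(v),v)$ is nonincreasing in $v$ if $\tau\ge1$, and nondecreasing if $0<\tau\le1$.

d. If $G(\ell,v)\le0.151$, then $\ell\,(1-(d-2)_+/v)\ge2.05$.

**Proof.** a. The variables $\log Q_1$ and $\log Q_d$ have log-concave densities. The condition $Q_1/c+Q_d/v\le1$ defines a convex set in $(\log Q_1,\log Q_d,\log c,\log v)$. By Prékopa's theorem, $1-G$ is log-concave in $(\log c,\log v)$, so $\{G\le\alpha\}$ is convex in these coordinates. This is the first claim.

A decreasing convex function of $\log v$ is convex in $v$, so $\log C$ and $C$ are convex. The epigraph $\{(r,c):c\ge C(c+r)\}$ of $c_\alpha$ is then convex too.

b. Let $F$ be the distribution function of $Q_1$. Differentiate $1-G(c,v)=EF(c(1-Q_d/v)_+)$ in $c$ and in $v$, and substitute $b=Q_d/v$. With $r=v-C(v)$, this gives
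$$
p(v)=\frac{\int_0^1b\,\pi(b)\,db}{\int_0^1(1-b)\pi(b)\,db},\qquad \pi(b)=b^{d/2-1}(1-b)^{-1/2}e^{-rb/2}.
$$
The function $b(1-b)\pi(b)$ vanishes at 0 and 1. Integrating its derivative gives
$$
\int_0^1[d(1-b)-b-rb(1-b)]\,\pi(b)\,db=0 .
$$
Hence $p=d-r\int b(1-b)\pi\big/\int(1-b)\pi\le d+(-r)_+$.

c. Put $g_v=C(v)(1-Q_d/v)_+$, so that $EF(g_v)=1-\alpha$. For $v<v'$, the functions $g_v$ and $g_{v'}$ of $Q_d$ cross at one positive value $g_0$, and $g_{v'}$ always lies between $g_v$ and $g_0$. The derivative of $F(\tau g)$ with respect to $F(g)$ is $\sqrt\tau e^{-(\tau-1)g/2}$. For $\tau\ge1$ it is nonincreasing in $g$, so
$$
F(\tau g_v)-F(\tau g_{v'})\le\sqrt\tau e^{-(\tau-1)g_0/2}\,[F(g_v)-F(g_{v'})].
$$
The right side has mean zero, which proves the claim. For $\tau\le1$ the inequality is reversed.

d. Put $\nu=(d-2)_+$. The density $f$ of $Q_d-\nu$ satisfies $f(z)\ge f(-z)$ for $z>0$. Indeed, for $z<\nu$ their ratio is $((\nu+z)/(\nu-z))^{\nu/2}e^{-z}\ge1$, and $f(-z)=0$ for $z>\nu$.

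Let $\bar F=1-F$ and $c=2.05$, so that $0.152<\bar F(c)<1/2$. For all $z>0$,
$$
\bar F(c-z)-\bar F(c)\ge\bar F(c)-\bar F(c+z)\ge0 .
$$
This follows from convexity for $z\le c$, and from $\bar F(c)<1/2$ for $z>c$. If $\ell(1-\nu/v)<c$, the two facts give
$$
G(\ell,v)\ge E\bar F\big(c-(\ell/v)(Q_d-\nu)\big)\ge\bar F(c)>0.151 .\qquad■
$$

**Lemma 2.** Let $\varphi$ be bounded, nonincreasing and twice differentiable on $[0,\infty)$, with $\varphi''\le-\lambda\varphi'$ for some $\lambda>0$. For independent $N(0,1)$ variables $\psi_j$ and constants $\kappa_j>0$,
$$
E\varphi\Big(\sum_j\psi_j^2/\kappa_j\Big)\le\varphi\Big(\sum_j\frac1{\kappa_j+\lambda}\Big).
$$

**Proof.** The function $w\mapsto\varphi(-\lambda^{-1}\log w)$ is nondecreasing and concave on $(0,1]$. Since $\log(1+z)\ge2z/(2+z)$,
$$
Ee^{-\lambda\sum_j\psi_j^2/\kappa_j}=\prod_j(1+2\lambda/\kappa_j)^{-1/2}\le e^{-\lambda\sum_j1/(\kappa_j+\lambda)} .
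$$
Jensen's inequality completes the proof. ■

In the next lemma, $F[\chi]$ stands for $F(\sin^2\chi)$ for any function $F$ on $[0,1]$.

**Lemma 3.** Let $\Gamma$ and $w$ be positive continuous functions on $[0,1]$. Suppose that $\Gamma$ is convex and nonincreasing, and that $w\sqrt\Gamma$ is nondecreasing. Put
$$
A_\omega=\{\chi \bmod \pi:\ \sin^2(\chi-\omega)\le\Gamma[\chi]\}.
$$
Then $\int_{A_\omega}w[\chi]\,d\chi\ge\int_{A_0}w[\chi]\,d\chi$ for every $\omega$.

**Proof.** By symmetry, take $0<\omega\le\pi/2$. We may assume that $A_\omega$ does not contain $A_0$. Then $\Gamma(1)<1$ and $A_0=[-\chi_0,\chi_0]$, where $0<\chi_0<\pi/2$ and $\sigma_0=\sin^2\chi_0$ solves $\Gamma(\sigma_0)=\sigma_0$.

Let $w_0$ be the value of $w\sqrt\Gamma$ at $\sigma_0$. The difference $w-w_0\Gamma^{-1/2}$ is nonpositive on $A_0$ and nonnegative elsewhere. It therefore suffices to treat $w=\Gamma^{-1/2}$.

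*Step 1: linear functions.* Let $L(\sigma)=B+\theta(1-\sigma)$ with $\theta\ge0$, $B<1$ and $L(0)>0$. Let $I_L(\omega)$ be the integral of $L[\chi]^{-1/2}$ over the set where
$$
T_\omega(\chi)=\sin^2(\chi-\omega)-L[\chi]\le0 .
$$
The substitution $u=\sin\chi/\sqrt{L[\chi]}$ gives
$$
I_L(0)=2\int_0^1\frac{du}{\sqrt{(1+\theta u^2)(1-Bu^2)}} . \tag{4}
$$
This decreases in $\theta$ and increases in $B=L(1)$. We claim that
$$
I_L(\omega)\ge I_L(0)\quad\text{if } L[\omega]>0 \text{ and } \max T_\omega>0 . \tag{5}
$$

Let $0\le\eta\le\omega$. The function $T_\eta$ is a sinusoid in $2\chi$. Its mean does not depend on $\eta$, and its amplitude $|e^{2i\eta}+\theta|/2$ is nonincreasing in $\eta$. It has its minimum at some $\chi_c\in[0,\eta]$, and $T_\eta(\eta)<0$. Thus $\{T_\eta\le0\}$ is an arc that contains $\eta$, with endpoints $\chi_\pm=\chi_c\pm\Delta$ and $0<\Delta<\pi/2$.

At the endpoints, $\sin(\chi_\pm-\eta)=\pm\sqrt{L[\chi_\pm]}$ and $T_\eta'(\chi_\pm)=\pm D$ for some $D>0$. Implicit differentiation gives $d\chi_\pm/d\eta=2\sqrt{L[\chi_\pm]}\cos(\chi_\pm-\eta)/D$. Hence
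$$
I_L'(\eta)=\frac2D\big[\cos(\chi_+-\eta)-\cos(\chi_--\eta)\big]=\frac4D\sin\Delta\,\sin(\eta-\chi_c)\ge0,
$$
which proves (5).

*Step 2: reduction to a chord.* Let $(a,b)$ be the largest open interval around $\omega$ on which $\sin^2(\chi-\omega)<\Gamma[\chi]$. Then $b-a<\pi$. For $0\le\chi\le\pi/2$, if this inequality holds at $-\chi$ or at $\pi-\chi$, it holds at $\chi$. Hence $0\le a+b\le\pi$. The inequality also holds on $[\omega,\chi_0]$, so $b>\chi_0$. Since $A_\omega$ does not contain $A_0$, we have $a>-\chi_0$.

Suppose $b\ge\pi-\chi_0$. Then $a\le\chi_0$, so the complement of $A_\omega$ lies in $A_0$, where $\Gamma\ge\sigma_0$. Its length is therefore at most $\pi-2\chi_0$, and its weight is at most $(\pi-2\chi_0)\sigma_0^{-1/2}$. The complement of $A_0$ has at least this weight, which proves the lemma in this case.

Now let $b<\pi-\chi_0$. Put $\sigma_*=\sin^2\max(a,\chi_0)\le\sin^2b$. Let $L$ be the line through the graph of $\Gamma$ at $\sigma_*$ and $\sin^2b$, taken horizontal if these points coincide. Put $\bar L=\max(L,L[b])$. By convexity and monotonicity, $\bar L\ge\Gamma$ on $[\sigma_*,1]$. We show that $T_\omega$ has a zero $\tilde a<\omega$, with $|\tilde a|\le\min(b,\pi-b)$, such that
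$$
\int_{A_\omega}\Gamma^{-1/2}-\int_{A_0}\Gamma^{-1/2}\ \ge\ \int_{\tilde a}^b\bar L^{-1/2}-I_L(0). \tag{6}
$$

If $a\ge\chi_0$, take $\tilde a=a$. A supporting line $L_0$ of $\Gamma$ at $\sigma_0$ is at least as steep as $L$ and has $L_0(1)\le L(1)$. By (4), $\int_{A_0}\Gamma^{-1/2}\le I_{L_0}(0)\le I_L(0)$, which gives (6).

If $a<\chi_0$, then $L\le\Gamma$ on $[0,\sigma_0]$, with equality at $\sigma_0$. Thus $T_\omega(a)\ge0>T_\omega(\chi_0)$, and $T_\omega$ has a zero $\tilde a\in[a,\chi_0)$. We have $\tilde a<\omega$ because $T_\omega<0$ on $[\omega,\chi_0]$. The left side of (6) is at least
$$
\int_{\chi_0}^b\Gamma^{-1/2}-\int_{-\chi_0}^a\Gamma^{-1/2}\ge\int_{\chi_0}^b\bar L^{-1/2}-\int_{-\chi_0}^{\tilde a}L^{-1/2},
$$
which equals the right side of (6).

*Step 3: the right side of (6) is nonnegative.* If $b\le\pi/2$, then $\bar L=L$ on $[\tilde a,b]$. The integral equals $I_L(\omega)$, and (5) applies.

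Let $b=\pi/2+\delta$ with $\delta>0$. On $[\pi/2,b]$ we have $\sin^2(\chi-\omega)\le\sigma_0$, so $b-\omega\le\chi_0$. There are two cases.

Suppose $\tilde a\ge0$. Write
$$
L[\chi]=L[b]+\theta\varrho(\chi)\sin^2(b-\chi),\qquad \varrho(\chi)=\frac{\sin(b+\chi)}{\sin(b-\chi)} .
$$
Here $\varrho'(\chi)=\sin(2b)/\sin^2(b-\chi)<0$, $\varrho(0)=1$ and $\varrho(\tilde a)\ge0$. Define the line $L^*(\sigma)=L[b]+\theta\varrho(\tilde a)(1-\sigma)$. Then $L^*[\chi-\delta]\ge\bar L[\chi]$ on $[\tilde a,b]$, and $L^*[\chi-\delta]=L[\chi]$ at both ends. So $[\tilde a-\delta,\pi/2]$ is the arc of $L^*$ at the angle $\omega-\delta\in(0,\pi/2)$. By (5) and (4),
$$
\int_{\tilde a}^b\bar L^{-1/2}\ge I_{L^*}(\omega-\delta)\ge I_{L^*}(0)\ge I_L(0).
$$

Suppose $\tilde a<0$. Put $\omega_1=\omega-2\delta$, which lies in $(0,\pi-b)$. The arc of $L$ at the angle $\omega_1$ is $[a_1,\pi-b]$, with $a_1\ge-(\pi-b)$ because its center is nonnegative. If $a_1<\tilde a-2\delta$, then $\tilde a-2\delta$ is interior to this arc, so
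$$
L[\tilde a]=\sin^2(\tilde a-\omega)<L[\tilde a-2\delta].
$$
This contradicts the monotonicity of $L$. Hence $\tilde a-a_1\le2\delta$. Since $L\ge L[b]$ for $|\chi|\le\pi-b$,
$$
\int_{\tilde a}^b\bar L^{-1/2}=\int_{\tilde a}^{\pi-b}L^{-1/2}+2\delta L[b]^{-1/2}\ge I_L(\omega_1)\ge I_L(0).\qquad■
$$

**Proof of Theorem 1.** Write $\Theta'\Theta=O\,\mathrm{diag}(s_i)\,O'$ with $O$ orthogonal. Put $\psi=\mathrm{diag}(s_i^{-1/2})O'\Theta'\xi$ and $q=\xi'M_\Theta\xi$. These have the distribution stated in part a.

Let $S=(\xi,\Theta)'(\xi,\Theta)$. For $\mu<s_1$, the Schur complement of $\Theta'\Theta-\mu I$ in $S-\mu I$ vanishes exactly when
$$
q=\mu\Big(1+\sum_i\frac{\psi_i^2}{s_i-\mu}\Big). \tag{7}
$$
Almost surely, the right side increases from 0 to $\infty$ on $(0,s_1)$. So $\mu_1$ is the unique solution there. Define $x_i=\psi_i(1-\mu_1/s_i)^{-1/2}$. Then $q=\mu_1u_0$, which proves part a, and $|\xi|^2=|\psi|^2+q=\mu_1+|x|^2$.

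At fixed $\psi$, the derivative of the right side of (7) at $\mu_1$ is $u_1$. The Jacobian of $x\mapsto\psi$ depends only on $\mu_1$. Changing variables in the density $q^{d/2-1}e^{-(|\psi|^2+q)/2}$ proves part b.

Put $H=(H_W,H_X)=\mathrm{diag}((s_i-\mu_1)^{1/2})O'$. Direct multiplication gives $S-\mu_1I=(x,H)'(x,H)$. Consequently:

- the $\mu_{j+1}-\mu_1$ are the eigenvalues of $xx'+\mathrm{diag}(s_i-\mu_1)$;
- the $\lambda_j-\mu_1$ are the eigenvalues of $xx'+H_WH_W'$.

Let $e$ be a unit vector orthogonal to the $m-1$ columns of $H_W$. The Rayleigh quotients at the first axis and at $e$ give $\mu_2\le s_1+x_1^2$ and $\mathrm{LR}\le t^2$. The rest of part c is eigenvalue interlacing.

For $m=2$, put $K_0=|H_W|^2=|\Theta_W|^2-\mu_1\le K$. The matrix $xx'+H_WH_W'$ has determinant $K_0t^2$. Its larger eigenvalue is at least $K_0+|x|^2-t^2$, and its smaller one is at most $K_0$. This proves part d. ■

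For later use, define $\varkappa=s_1/(s_1-\mu_1)$ and, for $j\ge2$,
$$
D_{0j}=\frac1{s_1}-\frac1{s_j},\qquad D_{1j}=\frac1{s_1-\mu_1}-\frac1{s_j-\mu_1}.
$$
Direct calculation gives
$$
D_{1j}\ge\varkappa D_{0j}\ge0,\qquad \frac1{s_i-\mu_1}\le\frac{\varkappa}{s_i},\qquad u_1\le\varkappa u_0 . \tag{8}
$$

**Proof of Theorem 2.** Condition on $\mu_1$ and on $|x|=R$. On this circle, $N$ is a nondecreasing affine function of $x_1^2$, and the density of $x$ is proportional to $(u_1/u_0)N^{d/2}$. The ratio $u_1/u_0$ is nondecreasing in $x_1^2$, because $D_{12}u_0-D_{02}u_1\ge0$ by (8).

Put $\kappa(N)=C(N)/(1+a)$. If Test A rejects, then $\mathrm{LR}>\kappa(N)$. By Theorem 1d, this implies
$$
\kappa(N)<K\qquad\text{and}\qquad t^2>g(N):=(K+R^2)\frac{\kappa(N)}{K+\kappa(N)} . \tag{9}
$$
Set $g=K+R^2$ where $\kappa=\infty$, so that $g$ is continuous and nonincreasing. If $g\ge R^2$ on the whole circle, there is no rejection. Otherwise $x_1^2=g(N)$ holds at a unique value of $x_1^2$. Let $N_0$ be the value of $N$ there.

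At this point $x_1^2=\kappa(N_0)(1+x_2^2/K)$, so $\kappa(N_0)\le x_1^2<N_0$. Hence $\kappa(N)<N$ for all $N\ge N_0$. This has two consequences.

First, $\kappa(N_0)<\bar c\le K$. This is immediate if $N_0<\bar c$, and follows from $C(N_0)\le\bar c$ otherwise. On the interval $\{\kappa\le K\}$, the ratio $\kappa/(K+\kappa)$ is increasing and convex in $\log\kappa$. By Lemma 1a, $g$ is convex on this interval.

Second, $C(N)-N<a\kappa(N)\le\kappa(N)/K$ for $N\ge N_0$. By Lemma 1b,
$$
-\frac{Ng'(N)}{g(N)}=\frac{p(N)}{1+\kappa(N)/K}\le d\qquad(N\ge N_0).
$$

Let $\tilde g$ equal $g$ for $N\ge N_0$, and let it follow the tangent at $N_0$ for $N<N_0$. Then $\tilde g$ is positive, convex and nonincreasing. It satisfies $-N\tilde g'/\tilde g\le d$ everywhere, so $N^{d/2}\sqrt{\tilde g}$ is nondecreasing. By (9) and convexity, rejection implies $t^2>\tilde g(N)$.

Write $x_1=R\sin\chi$ and $t^2=R^2\sin^2(\chi-\omega)$. Apply Lemma 3 with $\Gamma=\tilde g/R^2$ and $w=(u_1/u_0)N^{d/2}$. It bounds the conditional probability of $t^2>\tilde g(N)$ by that of $x_1^2>\tilde g(N)$. The latter event equals
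$$
\{x_1^2>g(N)\}=\{x_1^2>\kappa(N)(1+x_2^2/K)\}.
$$
Since $x_2^2\ge\psi_2^2$, it is contained in $\{x_1^2>\tau C(N)\}$. ■

**Proof of Theorem 3.** Condition on $\psi_2$, which fixes $\tau$. With $b=\mu_1/s_1$, Theorem 1a gives
$$
\psi_1^2=(1-b)x_1^2,\qquad q=bN,\qquad N=x_1^2+r(b),\qquad r(b)=s_1+\frac{s_1\psi_2^2}{s_2-bs_1}.
$$
The function $r$ is nondecreasing. By Lemma 1a, $\bar b(v)=p(v)/(1+p(v))$ is nonincreasing. The equation
$$
v-\tau C(v)=r(\bar b(v))
$$
therefore has a unique solution $v_0>v_*$. It depends only on $\psi_2^2$ and is nondecreasing in it. Put $b_0=\bar b(v_0)$. We claim that
$$
x_1^2>\tau C(N)\quad\Longrightarrow\quad \frac{\psi_1^2}{\tau C(v_0)}+\frac q{v_0}>1 . \tag{10}
$$

Let $v$ solve $v-\tau C(v)=r(b)$. Then $(v-v_0)(b-b_0)\ge0$. The premise of (10) says that $N-\tau C(N)>r(b)$. Hence $N>v$ and $x_1^2=N-r(b)>\tau C(v)$. It follows that
$$
\frac{\psi_1^2}{\tau C(v_0)}+\frac q{v_0}>(1-b)\frac{C(v)}{C(v_0)}+b\frac v{v_0}\ge(1-b_0)\frac{C(v)}{C(v_0)}+b_0\frac v{v_0}\ge1 .
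$$
The second inequality holds because $v/v_0-C(v)/C(v_0)$ has the sign of $v-v_0$. The third uses the tangent bound $C(v)/C(v_0)\ge1-p(v_0)(v/v_0-1)$ and $(1-b_0)p(v_0)=b_0$. This proves (10).

Since $(\psi_1,q)$ is independent of $\psi_2$, Theorem 2 and (10) bound the rejection probability by $E\,G(\tau C(v_0),v_0)$.

Let $\bar v$ be the value of $v_0$ at $\psi_2^2=aK$, where $\tau=1$. Then $v_0\ge\bar v$ when $\tau\ge1$, and $v_0\le\bar v$ when $\tau\le1$. In both cases Lemma 1c gives
$$
G(\tau C(v_0),v_0)\le G(\tau C(\bar v),\bar v).
$$
Also $\bar v>C(\bar v)$, so $C(\bar v)\le\bar c$.

Condition on $Q_d$ and put $g=C(\bar v)(1-Q_d/\bar v)_+\le\bar c$. For $g>0$, the function $\varphi(z)=P(Q_1>g(1+z)/(1+a))$ satisfies
$$
-\frac{\varphi''(z)}{\varphi'(z)}=\frac g{2(1+a)}+\frac1{2(1+z)}\le\frac{\bar c+1}2 .
$$
Lemma 2 gives $E\varphi(\psi_2^2/K)\le\varphi(a)=P(Q_1>g)$, and this is trivial for $g=0$. Averaging over $Q_d$ yields
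$$
E\,G(\tau C(\bar v),\bar v)\le G(C(\bar v),\bar v)=\alpha .
$$

To see that the size equals $\alpha$, let the instruments become strong, so that $s_1\to\infty$. Since $\mu_1\le q$, the density in Theorem 1b tends to the standard normal one. The nonzero eigenvalues of $H_WH_W'$ diverge, so $\mathrm{LR}-t^2\to0$ in probability. Thus LR converges in distribution to $\chi^2(1)$, and the critical value converges to the $1-\alpha$ quantile of that distribution. ■

**Proof of Theorem 4.** Let $\alpha_0\in\{0.15,0.151\}$ and $h=\sum_{j=2}^m(s_j+1/2)^{-1}$. By Theorem 1c, $\hat h\le h$. Rejection therefore implies $\mathrm{LR}>c^\circ(\hat r)$, where
$$
c^\circ(r)=\max\{c_\alpha((1+h)r),\ c_{\alpha_0}(r),\ \bar c-r\}.
$$
This function is convex and nonincreasing. The convex function $c^\circ(r)+r$ has its minimum at zero, so it is nondecreasing. Hence $c^\circ$ has a supporting line at $s_1$ with slope $-\rho\in[-1,0]$.

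Put $\ell=c^\circ(s_1)$ and $v=\ell+s_1$. Since $\hat r=\mu_2-\mathrm{LR}$, rejection implies
$$
(1-\rho)\,\mathrm{LR}+\rho(\mu_2-s_1)>\ell . \tag{11}
$$
Steps 1 and 2 show that, given $\mu_1$, the event (11) is no more probable than $x_1^2>\ell$. Step 3 shows that $P(x_1^2>\ell)\le\alpha$.

Write $x=(x_1,z)$ and $e=(\cos\omega,f\sin\omega)$, with $|f|=1$ and $0\le\omega\le\pi/2$. Decompose $z=\zeta f+z_\perp$ with $\zeta=f'z$.

*Step 1: the case $s_2\le v$.* Here $\mu_2-s_1\le\ell$, so (11) implies $t^2>\ell$. We need the spherical form of Šidák's (1967) inequality, due to Das Gupta et al. (1972), and include the argument.

On the sphere $|x|=R$, both $u_0$ and $u_1$ are positive concave functions of $z$ on the ball $|z|\le R$. Write $U=J(z)$ there, and set $J=0$ outside the ball. The function $J$ is even and has convex upper level sets. For $d\ge2$, this holds because it is log-concave.

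For $d=1$, (8) shows that $u_0=u_1/\varkappa+o(z)$, where $o$ is a nonnegative constant plus a positive semidefinite quadratic form. Then $J\ge\sigma$ is equivalent to
$$
u_1\ge\frac{\sigma^2}{2\varkappa}+\Big(\frac{\sigma^4}{4\varkappa^2}+\sigma^2o(z)\Big)^{1/2}.
$$
The left side is concave and the right side is convex, so this set is convex.

Let $R^2>\ell$, and let $\chi$ be the polar angle of $(x_1,\zeta)$. Surface measure is proportional to $d\chi\,dz_\perp$. For $0<\omega<\pi/2$, the derivative in $\omega$ of the mass of $\{t>\sqrt\ell\}$ is therefore proportional to
$$
\int_{|z_\perp|^2\le R^2-\ell}\big[J(\zeta_+f+z_\perp)-J(\zeta_-f+z_\perp)\big]\,dz_\perp,
$$
where $\zeta_\pm=\sqrt\ell\sin\omega\pm\cos\omega\,(R^2-\ell-|z_\perp|^2)^{1/2}$. This is the left derivative of $\int_{E+\sigma f}J$ at $\sigma=\sqrt\ell\sin\omega$, for the ellipsoid
$$
E=\{z:\ \zeta^2/\cos^2\omega+|z_\perp|^2\le R^2-\ell\}.
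$$
By Anderson's theorem it is nonpositive. So $\{t^2>\ell\}$ has the largest mass at $\omega=0$, as required.

*Step 2: the case $s_2>v$.* By Theorem 1c, (11) implies
$$
(1-\rho)t^2+\rho x_1^2>\ell . \tag{12}
$$
Since $\ell\ge c_{\alpha_0}(s_1)$, we have $G(\ell,v)\le0.151$. Lemma 1d then gives
$$
\frac{2.05}{\ell}+\frac{(d-2)_+}{v}\le1 . \tag{13}
$$

We twice use the following fact, with $x_1$ held fixed. Let $u(z)=b_0+\sum_{j\ge2}b_jx_j^2$, with $b_0>0$ and $0\le b_j\le Mb_0$. Let $\nu\le d/2-1$, and let $A-(2M+(d-2)_+/v)I$ be positive semidefinite. Then
$$
u\,u_0^\nu\,e^{-z'Az/2}\ \text{ is a mixture of even log-concave functions of } z. \tag{14}
$$
For $\nu\ge0$, this holds because the Hessians of $\log u$ and $\log u_0$ are at most $2MI$ and $(2/v)I$. For $\nu<0$, write $u_0^\nu$ as a positive multiple of $\int_0^\infty\sigma^{-\nu-1}e^{-\sigma u_0}d\sigma$. By Prékopa's theorem, the one-dimensional marginals of the function in (14) are even and nonincreasing on $[0,\infty)$. When $A=I$, this remains true if one coordinate of $z$ is held fixed.

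Let $g(x_1,\zeta)=\int Ue^{-|x|^2/2}dz_\perp$. It is even in each argument and proportional to the density of $(x_1,\zeta)$. It has two further properties.

(i) *On each circle around the origin, $g$ is nondecreasing in $x_1^2$.* With $U_j=\partial U/\partial(x_j^2)$,
$$
\Big(\zeta\frac{\partial}{\partial x_1}-x_1\frac{\partial}{\partial\zeta}\Big)g=2x_1\sum_{j\ge2}\int f_jx_j\,(U_1-U_j)\,e^{-|x|^2/2}\,dz_\perp, \tag{15}
$$
where
$$
U_1-U_j=u_0^{d/2-2}\big[D_{1j}u_0+(d/2-1)D_{0j}u_1\big].
$$
The bracket vanishes if $s_j=s_1$. Otherwise, by (8), its constant term is positive and all its coefficients are nonnegative, also for $d=1$. For $i\ge2$, the coefficient of $x_i^2$ divided by the constant term is at most $1/(s_i-\mu_1)<1/\ell$. By (13), fact (14) applies with $M=1/\ell$ and $A=I$.

Fix $x_j$, and let $\pi$ be the marginal of $\sum_{i\ne1,j}f_ix_i$ under the weight $(U_1-U_j)e^{-|x|^2/2}$. It depends on $x_j$ only through $x_j^2$. The $j$th integral in (15) equals
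$$
\int_0^\infty f_jx_j\big[\pi(\zeta-f_jx_j)-\pi(\zeta+f_jx_j)\big]\,dx_j ,
$$
which is nonnegative for $\zeta\ge0$. If $|f_j|=1$, nonnegativity is immediate because $f_jx_j=\zeta$. This proves (i).

(ii) *With $\delta=1/(2\ell)+(d-2)_+/v$, the function $g(\sqrt\ell,\zeta)e^{(1-\delta)\zeta^2/2}$ is nonincreasing in $|\zeta|$.* By (13), $\ell(1-\delta)\ge1.55$, so $\delta<1$. Put $D=s_1-\mu_1$. At $x_1^2=\ell$, each coefficient of $u_1$ in $z$ divided by its constant term is at most
$$
\frac1{(D+\ell)(1+\ell/D)}\le\frac1{4\ell}.
$$
Fact (14) with $u=u_1$ and $A=I-(1-\delta)ff'$ proves (ii).

The left side of (12) is a quadratic form in $(x_1,\zeta)$ whose eigenvalues $a_1\ge a_2\ge0$ sum to one. On each circle, (12) defines two opposite arcs. By (i), their mass is largest when they are centered on the $x_1$ axis. So (12) is no more probable than $R_1=\{a_1x_1^2+a_2\zeta^2>\ell\}$.

Put $R_0=\{x_1^2>\ell\}$. Let $\tilde g$ be the multiple of $e^{-(1-\delta)(x_1^2+\zeta^2)/2}$ that equals $g$ at $x_1^2=\zeta^2=\ell$. To compare $g$ with $\tilde g$ at a point, first move along its circle to $x_1^2=\ell$ using (i), and then use (ii).

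- On $R_1\setminus R_0$ we have $x_1^2\le\ell$ and $x_1^2+\zeta^2\ge2\ell$, so $g\le\tilde g$.
- On $R_0\setminus R_1$ we have $x_1^2>\ell$ and $x_1^2+\zeta^2\le2\ell$, so $g\ge\tilde g$.

Therefore
$$
\int_{R_1}g-\int_{R_0}g\le\int_{R_1}\tilde g-\int_{R_0}\tilde g\le0 .
$$
The last step is the inequality of Székely and Bakirov at $c=\ell(1-\delta)\ge1.55$.

*Step 3: the tail of $x_1^2$.* We no longer condition on $\mu_1$. Put $b=1-\psi_1^2/\ell$. The event $x_1^2>\ell$ is the event $\mu_1>bs_1$. It is certain if $b\le0$. For $0<b<1$, by (7), it is the event
$$
q>b\Big(v+s_1\sum_{j\ge2}\frac{\psi_j^2}{s_j-bs_1}\Big).
$$
The function $\varphi(\sigma)=P(Q_d>b(v+s_1\sigma))$ satisfies
$$
-\frac{\varphi''(\sigma)}{\varphi'(\sigma)}=\frac{bs_1}2+\Big(1-\frac d2\Big)\frac{s_1}{v+s_1\sigma}\le\frac{bs_1+1}2 .
$$
Moreover, $s_j-bs_1+(bs_1+1)/2\le s_j+1/2$. Given $\psi_1$, Lemma 2 therefore bounds the probability of the event by $\varphi(h)$. Averaging over $\psi_1$ gives
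$$
P(x_1^2>\ell)\le G\big(\ell,\ \ell+(1+h)s_1\big)\le\alpha ,
$$
because $\ell\ge c_\alpha((1+h)s_1)$. The size equals $\alpha$ by the last paragraph of the proof of Theorem 3, which applies to every $m$. ■

**Proof of Theorem 5.** Take any sequence of null distributions that satisfy Assumption 1. Let $\hat\Pi$ be the least squares estimator of the $k\times(m+1)$ reduced form matrix $\Pi$, and put
$$
Y_n=\sqrt n\,Q_Z^{1/2}\hat\Pi\,\Omega^{-1/2}=\bar Y_n+E_n,\qquad \bar Y_n=\sqrt n\,Q_Z^{1/2}\Pi\,\Omega^{-1/2}.
$$
By the law of large numbers, $Q_Z^{-1/2}(Z'Z/n)Q_Z^{-1/2}$ and $\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}$ converge in probability to identity matrices. By Lyapunov's central limit theorem, $E_n$ converges in distribution to a matrix $E$ of independent $N(0,1)$ entries.

By the Courant-Fischer theorem, each root is $1+o_p(1)$ times the corresponding squared singular value of $Y_n$, or of its restriction to a nonrandom subspace. By Skorokhod's representation we may take $E_n\to E$ almost surely. Weyl's inequality then shows that these singular values differ by $o_p(1)$ from those of $\bar Y_n+E$. The latter matrix is a null model of Section 2, in which $\lambda_1\le|\xi|^2=O_p(1)$.

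Every subsequence therefore has a further subsequence along which the actual roots and the normal-model roots converge in distribution to the same limit. The limit takes values in $[0,\infty]^{2m+1}$ and has $\lambda_1<\infty$ almost surely.

On this space, write Test A as $G((1+\hat a)\mathrm{LR},\mu_2)<\alpha$. Both rejection regions are then defined by strict inequalities between continuous functions. The closure of the region at level $\alpha$ lies in the open region at any slightly larger level $\alpha'$, where for Test B we also replace 0.15 by 0.151. The portmanteau theorem and Theorems 3 and 4 bound the limiting rejection probability by $\alpha'$. Now let $\alpha'\downarrow\alpha$.

Finally, take a fixed distribution with $(\Pi_X,\Pi_W)$ of full column rank. The same comparison and the last paragraph of the proof of Theorem 3 show that the rejection probability tends to $\alpha$. ■

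## References

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

Andrews, D.W.K., M.J. Moreira and J.H. Stock (2006). Optimal two-sided invariant similar tests for instrumental variables regression. *Econometrica* 74, 715–752.

Das Gupta, S., M.L. Eaton, I. Olkin, M. Perlman, L.J. Savage and M. Sobel (1972). Inequalities on the probability content of convex regions for elliptically contoured distributions. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* 2, 241–265.

Guggenberger, P., F. Kleibergen and S. Mavroeidis (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quantitative Economics* 10, 487–526.

Guggenberger, P., F. Kleibergen, S. Mavroeidis and L. Chen (2012). On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80, 2649–2666.

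Hillier, G. (2009). On the conditional likelihood ratio test for several parameters in IV regression. *Econometric Theory* 25, 305–335.

Hoekstra, J. and F. Windmeijer (2026). Best feasible conditional critical values for a more powerful subvector Anderson-Rubin test. arXiv:2601.17843.

Kleibergen, F. (2015). Efficient size correct subset inference in linear instrumental variables regression. Working paper, University of Amsterdam.

Kleibergen, F. (2021). Efficient size correct subset inference in homoskedastic linear instrumental variables regression. *Journal of Econometrics* 221, 78–96.

Londschien, M. (2025). The exact distribution of the conditional likelihood-ratio test in instrumental variables regression. arXiv:2509.04144.

Londschien, M. and P. Bühlmann (2024). Weak-instrument-robust subvector inference in instrumental variables regression: A subvector Lagrange multiplier test and properties of subvector Anderson-Rubin confidence sets. arXiv:2407.15256.

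Mikusheva, A. (2010). Robust confidence sets in the presence of weak instruments. *Journal of Econometrics* 157, 236–247.

Moreira, M.J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

Székely, G.J. and N.K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* 126, 184–202.
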